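# Simpler Proofs for Cost-Effectiveness Maximization in the Threshold Influence Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Miyauchi, Iwamasa, Fukunaga, and Kakimura (2015) proved two guarantees for maximizing influence per unit cost in a bipartite threshold model with positive costs and thresholds. For arbitrary monotone influence functions, their decremental greedy algorithm has approximation factor $\gamma$, the maximum degree of a target. When each target $t$ requires $\theta_t$ of its neighbors and costs are uniform, their linear programming algorithm has factor $p=\max_t(\deg t-\theta_t+1)$. We give simpler, self-contained proofs of both guarantees, for the same algorithms. The first is a direct count that uses no property of an optimal set. The second replaces integration over level sets by a single subtraction. It also allows arbitrary positive costs and shows that, when the optimum is positive, the support of any optimal fractional solution is already $p$-approximate.

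## 1. Introduction

An advertiser who buys a set of channels wants to know how many customers it wins for each unit of money. Miyauchi et al. (2015) studied this question in a model where a customer is won once the influence from the chosen channels reaches a threshold. They called the ratio of the total weight won to the money spent the *cost-effectiveness*, and showed that maximizing it is NP-hard.

Their main result on this problem is a pair of approximation guarantees:[^1] a factor $\gamma$ in almost linear time for the general problem (their Theorem 4), and a factor $p\le\gamma$ by linear programming (LP) when costs are uniform and influence is the number of chosen neighbors (their Theorem 5). This paper simplifies the proofs of these two theorems. Their hardness and budget-constrained results are separate and are not treated here.

[^1]: A solution is *$\alpha$-approximate* if $\alpha$ times its value is at least the optimum.

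### 1.1. Our Contribution

Throughout, costs and thresholds are positive and weights are nonnegative. We prove the following.

1. For arbitrary monotone influence functions, the decremental greedy algorithm is a $\gamma$-approximation algorithm with the original running time (Theorem 1).

2. When influence is the number of chosen neighbors, the LP-based algorithm is a polynomial-time $p$-approximation algorithm, even with nonuniform costs. If the optimum is positive, its search over level sets can be omitted (Theorem 2).

We now explain what each proof saves.

The earlier greedy analysis fixes an optimal set and first shows that each of its members contributes at least the optimal ratio. It then transfers this bound to one particular iteration, where it applies a degree count. We keep the degree count and replace the other two steps by one union bound, valid for every set. The earlier proof was already short, so the saving is modest: the optimal set and the lemma about it disappear.

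The saving for the LP is larger. The earlier analysis introduces a continuous family of level sets, integrates over it, and extracts a good level by averaging. We use one inequality, which says only that the LP scales linearly, and substitute two vectors into it. An indicator vector shows that the LP is a relaxation. The optimal solution, lowered by a constant on its support, shows that this support is $p$-approximate. No integration, induction, duality, or supermodularity is needed. We also write the LP in linear size, so that no separation oracle is required.

### 1.2. Related Work

Both algorithms descend from those analyzed by Charikar (2000) for the densest subgraph problem. Miyauchi et al. (2015) outline their proofs in the main text and defer the details to a supplement. Our comparison is with those outlines and with the complete proofs of the same type cited below.

The greedy analysis through an optimal set is that of Khuller and Saha (2009). Zhou et al. (2022) use it for convex rewards on partially included hyperedges, and Bengali et al. (2025, Lemma 1 and Theorem 4) use it for monotone rewards. Our proof instead adapts Charikar's original idea of charging each edge to the endpoint removed first. A fixed assignment of this kind does not suffice here, because a set may influence a target without containing its first-removed neighbor. We let the assignment depend on the set being bounded.

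Integration over level sets is also due to Charikar, and Zhou et al. (2022, Theorem 1) extend it to convex rewards. One can obtain the factor $p$ by combining their theorem with the convex projection of Bengali et al. (2025, Proposition 1), but that route still contains the integration. The closest precedents for our argument concern exact relaxations. Balalau et al. (2015) showed that the support of an optimal solution of Charikar's LP is a densest subgraph; see also Lanciano et al. (2023, Section 2.1.2). Chan et al. (2016, Lemma 4.4) proved, for a related LP, that all level sets of an optimal solution are optimal, by removing the bottom layer and applying induction. Our subtraction is this layer removal. We observe that one application proves the whole guarantee, even though the relaxation here is not exact.

The linear-size formulation uses the device of Ogryczak and Tamir (2003) for sums of the largest or smallest entries of a vector.

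### 1.3. Preliminaries

In a bipartite graph $G=(S,T;E)$, we write $\Gamma(v)$ for the set of neighbors of a node $v$. For a vector $z$ and a set $X$ of its indices, let $z(X)=\sum_{s\in X}z_s$. The indicator vector of $X$ is $\mathbf 1_X$, and the support of $z\ge0$ is $\operatorname{supp}z=\{s\mid z_s>0\}$.

We cite two standard results, both only for running times. A Fibonacci heap performs $n$ insertions, $n$ minimum deletions, and $m$ key decreases in $O(n\log n+m)$ time (Fredman & Tarjan, 1987). An explicitly given LP with rational data can be solved in polynomial time (see, e.g., Karmarkar, 1984).

## 2. Problem Definition

An instance consists of a bipartite graph $G=(S,T;E)$ with $S\ne\emptyset$ and the following data. Each *source* $s\in S$ has a cost $c_s>0$. Each *target* $t\in T$ has a weight $w_t\ge0$, a threshold $\theta_t>0$, and a function $f_t\colon2^{\Gamma(t)}\to\mathbb R_+$ that is monotone under inclusion and satisfies $f_t(\emptyset)=0$.[^2] The set of targets *influenced* by $X\subseteq S$ and its weight are

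$$T(X)=\{t\in T\mid f_t(X\cap\Gamma(t))\ge\theta_t\},\qquad f(X)=w(T(X)).$$

The *cost-effective general-thresholds coverage problem* asks for a nonempty $X\subseteq S$ that maximizes

$$d(X)=\frac{f(X)}{c(X)}.$$

[^2]: Positivity of costs and thresholds is implicit in the original ratio problem. Without it, a set of cost zero could have positive influence.

**Example 1** (Thresholds coverage)**.** Let $f_t(X)=|X|$ and $\theta_t\in\{1,\dots,|\Gamma(t)|\}$ for every $t$. This special case is the *cost-effective thresholds coverage problem*.

**Example 2** (Densest subhypergraph)**.** If, in addition, $\theta_t=|\Gamma(t)|$ for every $t$, then $f(X)$ is the total weight of the hyperedges $\Gamma(t)$ contained in $X$. We obtain the weighted densest subhypergraph problem.

## 3. Cost-Effectiveness Maximization

### 3.1. Fast Greedy Approximation

Let $\gamma=\max_{t\in T}|\Gamma(t)|$. The *contribution* of a source $s$ in a set $X$ is

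$$\Delta(X,s)=\frac{w(T(X)\cap\Gamma(s))}{c_s}.$$

The algorithm of Miyauchi et al. is given below, with ties broken arbitrarily. We index each intermediate set by the source that is removed from it.

**Algorithm 1** DecrementalGreedy

1. Set $X\leftarrow S$.
2. While $X\ne\emptyset$, choose $s\in X$ minimizing $\Delta(X,s)$, define $R_s=X$, and remove $s$ from $X$.
3. Return a set $R_s$ with the largest value of $d(R_s)$.

**Theorem 1.** *Algorithm 1 returns a $\gamma$-approximate solution of every instance of the cost-effective general-thresholds coverage problem. It can be implemented in $O(|S|\log|S|+|T|+\beta|E|)$ time, where $\beta\ge1$ bounds the time to evaluate any $f_t$.*

*Proof.* We claim that every nonempty $Y\subseteq S$ satisfies

$$f(Y)\ \le\ \sum_{s\in Y}c_s\,\Delta(R_s,s)\ \le\ \gamma\sum_{s\in Y}c_s\,d(R_s). \tag{1}$$

Dividing by $c(Y)$ then gives $d(Y)\le\gamma\max_s d(R_s)$, as required.

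For the first inequality, take $t\in T(Y)$. The set $Y\cap\Gamma(t)$ is nonempty, so let $s$ be its member that is removed first. Then $Y\cap\Gamma(t)\subseteq R_s$, and $t\in T(R_s)$ by monotonicity. Hence $w_t$ is counted in $c_s\Delta(R_s,s)$.

The second inequality holds term by term. By the greedy choice of $s$,

$$c(R_s)\,\Delta(R_s,s)\ \le\ \sum_{v\in R_s}c_v\,\Delta(R_s,v)\ \le\ \gamma f(R_s),$$

since the sum counts only targets in $T(R_s)$, each at most $\gamma$ times. This proves (1).

*Running time.* Keep the remaining sources in a Fibonacci heap keyed by contribution, and maintain $T(X)$, $f(X)$, and $c(X)$. After removing $s$, reevaluate $f_t$ for each $t\in\Gamma(s)$. If $t$ leaves $T(X)$, decrease the key of each remaining $v\in\Gamma(t)$ by $w_t/c_v$. A target leaves at most once, so there are at most $|E|$ key decreases. Including initialization, and ignoring isolated targets, there are at most $2|E|$ evaluations. The best set is recovered from the removal order. ∎

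### 3.2. Linear-Programming-based Approximation

This section concerns the problem of Example 1. Let $p_t=|\Gamma(t)|-\theta_t+1$ and $p=\max_{t\in T}p_t$, and consider

$$
\begin{aligned}
\text{(LP)}\qquad\text{max.}\quad&\sum_{t\in T}w_ty_t\\
\text{s.t.}\quad&y_t\le x(J)\qquad(t\in T,\ J\subseteq\Gamma(t),\ |J|=p_t),\\
&c\cdot x\le1,\qquad x\ge0,\qquad y\ge0.
\end{aligned}
$$

For unit costs this is exactly the LP of Miyauchi et al. Its feasible region is nonempty and bounded. Let $\lambda\ge0$ be its optimal value.

For $z\in\mathbb R_+^S$, let $m_t(z)$ be the minimum of $z(J)$ over all $J\subseteq\Gamma(t)$ with $|J|=p_t$. This minimum is zero exactly when $z$ vanishes on at least $p_t$ neighbors of $t$, that is, when fewer than $\theta_t$ neighbors lie in $\operatorname{supp}z$. Thus

$$m_t(z)>0\iff t\in T(\operatorname{supp}z). \tag{2}$$

If $z\ne0$, dividing the pair $(z,(m_t(z))_{t\in T})$ by $c\cdot z$ gives a feasible solution of (LP). Therefore

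$$\sum_{t\in T}w_t\,m_t(z)\ \le\ \lambda\,(c\cdot z)\qquad\text{for all }z\in\mathbb R_+^S, \tag{3}$$

where both sides vanish for $z=0$. Each of the next two lemmas is a substitution into (3).

**Lemma 1.** *Every nonempty $Y\subseteq S$ satisfies $d(Y)\le\lambda$.*

*Proof.* Take $z=\mathbf 1_Y$. By (2), the integer $m_t(z)$ is at least $1$ for each $t\in T(Y)$. Hence (3) gives $f(Y)\le\lambda\,c(Y)$. ∎

**Lemma 2.** *Suppose that $\lambda>0$, and let $(x,y)$ be any optimal solution of* (LP)*. Then $X=\operatorname{supp}x$ is nonempty and $d(X)\ge\lambda/p$.*

*Proof.* Since $y_t\le m_t(x)$, we have $\sum_tw_tm_t(x)\ge\lambda>0$, so $X\ne\emptyset$. Let $\varepsilon=\min_{s\in X}x_s>0$ and take $z=x-\varepsilon\mathbf 1_X\ge0$.

Passing from $x$ to $z$ lowers each $m_t$ by at most $p\varepsilon$, because every set $J$ has at most $p$ elements. For $t\notin T(X)$ there is no decrease, because $m_t(x)=0$ by (2). Thus (3) gives

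$$\lambda-p\varepsilon f(X)\ \le\ \sum_{t\in T}w_t\,m_t(z)\ \le\ \lambda\bigl(1-\varepsilon\,c(X)\bigr).$$

Rearranging yields $\lambda\,c(X)\le p\,f(X)$. ∎

The algorithm of Miyauchi et al. is as follows. Our set $L_s$ is the one they denote by $X(p\overline x_s)$.

**Algorithm 2** LP-based algorithm

1. Compute an optimal solution $(x,y)$ of (LP).
2. Among the sets $L_s=\{v\in S\mid x_v\ge x_s\}$ for $s\in S$, return one with the largest value of $d(L_s)$.

**Theorem 2.** *For the cost-effective thresholds coverage problem with arbitrary positive costs, Algorithm 2 returns a $p$-approximate solution. It runs in polynomial time on rational input. If the optimal cost-effectiveness is positive, then $\operatorname{supp}x$ is itself $p$-approximate.*

*Proof.* If the optimal cost-effectiveness is zero, every output is optimal. Otherwise $\lambda>0$ by Lemma 1, and the two lemmas give

$$d(Y)\ \le\ \lambda\ \le\ p\,d(\operatorname{supp}x)$$

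for every nonempty $Y\subseteq S$. The support is one of the candidates of the algorithm, namely $L_s$ for a source $s$ with the smallest positive $x_s$.

*Running time.* Introduce variables $a_t\in\mathbb R$ for $t\in T$ and $b_{st}\ge0$ for $(s,t)\in E$. For each $t$, replace the constraints $y_t\le x(J)$ by

$$y_t\le p_ta_t-\sum_{s\in\Gamma(t)}b_{st},\qquad a_t-b_{st}\le x_s\quad(s\in\Gamma(t)). \tag{4}$$

These imply $y_t\le\sum_{s\in J}(a_t-b_{st})\le x(J)$ for every $J\subseteq\Gamma(t)$ of size $p_t$. Conversely, given a feasible $(x,y)$, let $a_t$ be the $p_t$-th smallest entry of $x$ on $\Gamma(t)$, and let $b_{st}=\max\{a_t-x_s,0\}$. Then $p_ta_t-\sum_sb_{st}=m_t(x)\ge y_t$, so (4) holds. Hence (LP) is equivalent to an explicit LP with $O(|S|+|T|+|E|)$ variables and constraints. Step 2 evaluates at most $|S|$ sets. ∎

**Remark 1.** Lemma 2 uses the optimality of $(x,y)$, whereas the rounding lemma of Miyauchi et al. applies to every feasible solution. Their algorithm rounds only an optimal solution, so this costs nothing in the theorem. Optimality is what lets us stop after one subtraction.

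**Remark 2.** The factor $p$ cannot be improved if Step 1 may return any optimal solution. Take $p$ sources of unit cost and one target of weight and threshold $1$ adjacent to all of them. The vector with all $x_s=1/p$ is optimal for (LP). Its only level set has cost-effectiveness $1/p$, while a single source achieves $1$.

## 4. Conclusion

We have reproved both cost-effectiveness guarantees of Miyauchi et al. (2015), for their algorithms and with their running times. The factor $\gamma$ for monotone influence functions follows from the count (1). The factor $p$ for thresholds coverage follows from two substitutions into (3). The second proof also removes the unit-cost assumption and shows that, whenever the optimum is positive, the support of the LP solution can be returned directly.
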